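\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,linktoc=page]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\im}{Im}

\title{A Root-$n$ Dichotomy for the Weights of Separated\\ Nonparametric Mixtures with a Known Unimodal Kernel}
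\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite mixtures on the line whose components are convolutions of a known density $\varphi$ with unknown measures that have bounded, separated supports. For Gaussian $\varphi$, the components can be estimated uniformly consistently, but at no polynomial rate. We determine, among all unimodal $\varphi$, exactly when the mixing weights can be estimated at the rate $n^{-1/2}$. This happens if and only if some convolution of $\varphi$ with a finite signed measure vanishes on an interval without vanishing identically. The answer depends neither on the number of components nor on the width of the gaps. When the characteristic function has decreasing modulus, the condition is the convergence of its logarithmic integral. Under the condition, a minimum distance estimator attains the parametric rate for the weights and for each moment of each latent component. Under a further regularity assumption, the component densities are as easy to estimate in $L^2$ as the mixture density. For a class of analytic kernels that fail the condition, including the Student and logistic densities, and for supports in known intervals, we find the exact minimax exponent. It is given by a harmonic measure.
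\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

A nonparametric mixture describes a population made up of several groups without prescribing the shape of any group. Some structure is needed before the groups are even defined by the data distribution. One natural structure is that the groups are separated on a latent scale and overlap only because they are observed with noise. \citet{AY} showed that, for Gaussian noise, this allows uniformly consistent estimation of the weights and the components. Their error bounds are logarithmic in the sample size, and \citet{AT} then proved that no polynomial rate is possible. The parameters of this model are therefore identifiable but expensive.

In this paper we ask which feature of the noise is responsible, and for which noise laws the difficulty disappears. We observe $n$ independent copies of $Y=\theta+Z$, where $Z$ has a known density $\varphi$, called the kernel, and $\theta\sim G=\sum_k\lambda_kG_k$ is independent of $Z$. The density of $Y$ is
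\begin{align}\label{eq:model}
p=\sum_{k=1}^K\lambda_kf_k,\qquad f_k=\varphi*G_k .
\end{align}
The $G_k$ are arbitrary probability measures with bounded, separated supports, and the weights are bounded away from zero (see Section~\ref{sec:model}). The $f_k$ may overlap heavily. We make no smoothness assumption on $G$, so its distribution function is in general hard to estimate. The weights, however, are determined by the values of this function in the gaps, where it is flat. Whether this helps turns out to depend on a single property.

\begin{defn}\label{def:qa}
A density $\varphi$ is \emph{quasi-analytic} if, for every finite signed measure $\rho$ such that $\varphi*\rho$ vanishes almost everywhere on some interval, $\varphi*\rho$ vanishes almost everywhere on $\R$.
\end{defn}

Our main result is that, for a unimodal kernel, \emph{the weights can be estimated at the rate $n^{-1/2}$ if and only if the kernel is not quasi-analytic}. For example, for $\varphi(y)\propto\exp(-|y|^\beta)$ the parametric rate is attainable exactly when $\beta$ is not an even integer. If it is attainable for two components in two known intervals, however far apart, then it is attainable for any number of components with arbitrarily narrow gaps.

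\paragraph*{Contributions}
Our results are as follows.
\begin{enumerate}
\item \emph{The dichotomy} (Theorem~\ref{thm:main}). For every kernel that is not quasi-analytic, the weights and each moment of each $G_k$ can be estimated at the rate $n^{-1/2}$. This holds for supports in known disjoint intervals, and for unknown supports under the separation condition of \citet{AY}. For every unimodal quasi-analytic kernel, this rate is impossible. Neither half assumes moments, smoothness, or a nonvanishing characteristic function.
\item \emph{Local inversion} (Theorem~\ref{thm:inv}). On any bounded window, a kernel that is not quasi-analytic can be converted by a bounded linear filter into a kernel with arbitrarily small support. This is the main analytic step.
\item \emph{Component densities} (Theorem~\ref{thm:comp}). If $\varphi\in L^2$ and its characteristic function varies moderately, then estimating the weights and the component densities in $L^2$ costs at most a constant factor more than estimating $p$.
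\item \emph{Exact exponents} (Theorem~\ref{thm:exp}). For a class of kernels analytic in a strip, and supports in known intervals, the minimax rate for the weights and components is $n^{-\alpha/2+o(1)}$. Here $\alpha\in(0,1)$ is a saddle value of a harmonic measure.
\end{enumerate}
Throughout, $K$ and $\varphi$ are known, and constants depend on $\varphi$ and on the model class.

\paragraph*{Overview}
The parametric rate is tied to the existence of a statistic $\psi$ such that $\E\psi(\theta+Z)$ equals one on the support of one component and zero on the others. The proof of the dichotomy has three steps.
\begin{enumerate}
\item If $\varphi*\rho$ has a gap, an algebraic identity doubles the length of the gap. A long gap yields a bound on the Fourier transform of a compactly supported function $v$ in terms of $\varphi*v$.
\item If a root-$n$ estimator exists and $\varphi$ is unimodal, we obtain a bound of the same kind. It is only of H\"older type, and holds only for $v$ with short support.
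\item Any such bound improves itself to a linear one, by way of the Beurling--Malliavin theorem. Duality then produces the filter, and the filter produces $\psi$.
\end{enumerate}
Section~\ref{sec:review} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:root} treats the parametric rate and Section~\ref{sec:exp} treats analytic kernels. Section~\ref{sec:gen} gives consequences for mixed regression and multivariate data, and Section~\ref{sec:disc} lists open questions. Proofs are in the appendices.

\vspace{0.2cm}
\noindent\textbf{Notation.}
We write $\F\nu(z)=\int e^{izx}\,d\nu(x)$ for the Fourier transform, $\|\nu\|$ for the total variation norm, and $\|\cdot\|_q$ for the norm of $L^q(\R)$. The class $\LL$ consists of the measurable $\ell:\R\to[0,\infty]$ with $\int\ell(t)(1+t^2)^{-1}dt<\infty$. The Poisson kernel is $\Pi_y(x)=y/(\pi(x^2+y^2))$. A \emph{bump of radius $\epsilon$} is a real function $\kappa\in C_c^\infty(-\epsilon,\epsilon)$ with $\int\kappa=1$; it may change sign. A density is \emph{unimodal} if it is nondecreasing to the left of some point and nonincreasing to the right of it. Intervals have positive length. The constants $c,C$ may change from line to line.

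\section{Review of previous work}\label{sec:review}

\paragraph*{Separated nonparametric mixtures}
\citet{ADXR} studied identifiability and consistency under separation. The model \eqref{eq:model} with unknown supports is that of \citet[Section~5]{AY}. They treat the Gaussian kernel, and indicate in their Section~6.3 that their consistency proof extends to other kernels under conditions such as a zero-free Fourier transform, an integrable derivative and a finite variance. The closest work on rates is \citet{AT}. For two components and a Gaussian kernel, they show that $(1/\epsilon)^{c\log\log(1/\epsilon)}$ observations are needed to learn the $f_k$ to accuracy $\epsilon$ in $L^1$, and they prove an upper bound of the same form for sufficiently distant intervals. Recent work uses other structure, such as latent measures on low-dimensional affine spaces \citep{CN} or several samples with different mixing proportions \citep{FKS}.

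\paragraph*{Deconvolution}
Rates for recovering all of $G$ are governed by the decay of $\F\varphi$: polynomial decay gives polynomial rates, and decay like $\exp(-|t|^\beta)$ gives logarithmic rates for every $\beta>0$ \citep{Fan,Nguyen}. The boundary for the weights lies elsewhere, at $\beta=1$. A linear functional $\int g\,dG$ can be estimated at the parametric rate when $\F g/\F\varphi$ is suitably integrable \citep{BC}. If $|\F\varphi|$ has a decreasing minorant with a convergent logarithmic integral, combining this fact with the compactly supported functions of \citet{Ingham} quickly gives root-$n$ weights for known intervals. That argument does not apply when $\F\varphi$ has zeros or decays irregularly, and it gives no converse. Our passage between rates and nearly unbiased statistics follows \citet{DL} and \citet{vdV}. The use of complex interpolation to evaluate the resulting extremal problems is familiar from \citet{PSW} and \citet{PW}.

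\paragraph*{Gap theorems}
The link between gaps and logarithmic integrals is classical \citep{Levinson,Koosis}, and our one deep input is the multiplier theorem of \citet{BM}. Definition~\ref{def:qa} is related to the problem of completeness of exponentials in weighted spaces. For that problem, \citet{Pol} proved that Frostman measures have exponential type zero or infinity; our gap-doubling step is an elementary statement of a similar kind. Lemma~\ref{lem:maj} is close in spirit to the passage between the Lipschitz and the entire-function forms of the multiplier theorem \citep{Koosis}, and its area estimate resembles the one of \citet{LLN} for half-plane capacity. We give complete proofs of both steps.

\section{Model assumptions and identifiability}\label{sec:model}

\subsection{Model assumptions}
Fix a probability density $\varphi$, an integer $K\ge2$, and numbers $M>0$ and $0<w<1/K$. A parameter is a tuple $\vartheta=(\lambda_k,G_k)_{k=1}^K$, where $\lambda_k\ge w$, $\sum_k\lambda_k=1$, and the $G_k$ are probability measures on $[-M,M]$, numbered from left to right. Let $P_\vartheta$ be the law with density $p_\vartheta$ given by \eqref{eq:model}. A \emph{separated class} $\U$ is the set of all parameters satisfying one of the following conditions.
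\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} \emph{Known intervals.} $\supp G_k\subset S_k$, where $S_1,\dots,S_K\subset[-M,M]$ are given disjoint compact intervals.
\item\label{A2} \emph{Unknown supports.} For a given $\xi\in(0,2M/(K-1))$,
\[
\min_{j\ne k}\dist(\supp G_j,\supp G_k)\ge\max_k\diam(\supp G_k)+\xi .
\]
\end{enumerate}
The second class is the one defined by Conditions (D1)--(D3) of \citet{AY}, with the centers absorbed into the $G_k$. It contains a class of the first kind, obtained from short, evenly spaced intervals.

\subsection{Identifiability}
For a finite signed measure $\nu$, or its density, let
\[
\|\nu\|_*^2=\int_\R\frac{|\F\nu(t)|^2}{1+t^2}\,dt .
\]
We give the $G_k$ the topology of weak convergence. The next lemma says that the model is identifiable and that nearby mixtures share their gaps.

\begin{lemma}\label{lem:ident}
A separated class $\U$ is compact, and $\vartheta\mapsto P_\vartheta$ is injective and continuous in $\|\cdot\|_*$. Moreover, there are $\eta_0,\zeta>0$ with the following property. If $\vartheta,\vartheta'\in\U$ and $\|P_\vartheta-P_{\vartheta'}\|_*\le\eta_0$, then there are points $-M-\zeta=x_0<\dots<x_K=M+\zeta$ such that
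\begin{align}\label{eq:cells}
\supp G_k\cup\supp G_k'\subset[x_{k-1}+\zeta,\;x_k-\zeta],\qquad k=1,\dots,K.
\end{align}
\end{lemma}

\subsection{Construction of estimator}
Let $\pr_n$ be the empirical measure, and take a measurable choice of
\begin{align}\label{eq:est}
\wh\vartheta_n\in\operatorname*{arg\,min}_{\vartheta\in\U}\|P_\vartheta-\pr_n\|_* .
\end{align}
No bandwidth or threshold is involved. Since $\E|\F\pr_n(t)-\F P_\vartheta(t)|^2\le1/n$,
\begin{align}\label{eq:fit}
\E\|P_{\wh\vartheta_n}-P_\vartheta\|_*^2\le4\,\E\|\pr_n-P_\vartheta\|_*^2\le4\pi/n .
\end{align}
By Lemma~\ref{lem:ident}, the map $P_\vartheta\mapsto\vartheta$ is uniformly continuous, so $\wh\vartheta_n$ is uniformly consistent for every kernel. The rest of the paper concerns the rate.

\section{Estimation at the parametric rate}\label{sec:root}

For an integer $J\ge1$ define the loss
\[
d_J(\vartheta,\vartheta')=\max_k|\lambda_k-\lambda_k'|\;\vee\;\max_k\max_{1\le j\le J}\Big|\int\theta^j\,d(G_k-G_k')(\theta)\Big| .
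\]
The case $J=1$ covers the weights and the centers. Our main result is the following.

\begin{thm}\label{thm:main}
Let $\varphi$ be a probability density and let $\U$ be a separated class.
\begin{enumerate}[label=(\alph*)]
\item If $\varphi$ is not quasi-analytic, then for every $J$ there is a constant $C$ such that
\begin{align}\label{eq:lip}
d_J(\vartheta,\vartheta')\le C\|P_\vartheta-P_{\vartheta'}\|_*\qquad\text{for all }\vartheta,\vartheta'\in\U .
\end{align}
Consequently $\sup_{\U}\E\,d_J(\wh\vartheta_n,\vartheta)=O(n^{-1/2})$.
\item If $\varphi$ is quasi-analytic and unimodal, then
\[
\sqrt n\;\inf_{\wt\lambda}\,\sup_{\U}\,\E|\wt\lambda-\lambda_1|\xrightarrow{n\to\infty}\infty,
\]
where the infimum is over all estimators based on $n$ observations.
\end{enumerate}
\end{thm}

\begin{remark}
The rate in (a) could not be improved even if the labels were observed. The estimator is also robust. Altering a fraction $\epsilon$ of the observations moves $\pr_n$ by at most $2\sqrt\pi\epsilon$ in $\|\cdot\|_*$, so by \eqref{eq:lip} it adds only $O(\epsilon)$ to the error bound. \qed
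\end{remark}

\subsection{A toy example}
Let $\varphi(y)=\frac12e^{-|y|}$, and let $\chi\in C_c^\infty(\R)$ equal one on $S_1$ and zero on the other intervals. Since $\varphi-\varphi''=\delta_0$, the statistic $\psi=\chi-\chi''$ satisfies $\E\psi(\theta+Z)=\chi(\theta)$. Its sample mean is an unbiased estimator of $\lambda_1$ with bounded summands. For a Gaussian or Cauchy kernel and bounded $\psi$, the function $\theta\mapsto\E\psi(\theta+Z)$ is analytic, so it cannot equal different constants on two intervals.

A general kernel is not inverted by a differential operator, and $\F\chi/\F\varphi$ may not be integrable for any choice of $\chi$. We use instead the fact that the identity $\E\psi(\theta+Z)=\chi(\theta)$ is only needed for $|\theta|\le M$.

\subsection{Local inversion}
Both halves of Theorem~\ref{thm:main} pass through one inequality. Say that $\varphi$ satisfies $\mathrm H(m)$ if there are $\gamma\in(0,1]$, $y_0\in[-1,1]$ and $\ell\in\LL$ such that
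\begin{align}\label{eq:H}
|\F v(t+iy_0)|\le e^{\ell(t)}\,\|\varphi*v\|_\infty^{\gamma}\,\|v\|_\infty^{1-\gamma}
\end{align}
for all complex-valued $v\in C_c^\infty(-m,m)$ and almost all $t\in\R$.

\begin{thm}\label{thm:inv}
For any probability density $\varphi$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\varphi$ is not quasi-analytic.
\item $\varphi$ satisfies $\mathrm H(m)$ for some $m>0$.
\item For all $R,\epsilon>0$ there are a finite signed measure $\rho$ and a bump $\kappa$ of radius $\epsilon$ such that $\varphi*\rho=\kappa$ almost everywhere on $(-R,R)$.
\end{enumerate}
\end{thm}

By (iii), filtering the data with $\rho$ turns $p$ into $\sum_k\lambda_k\,\kappa*G_k$ on the window of interest. These summands have disjoint supports, which leads to Theorem~\ref{thm:main}(a). Theorem~\ref{thm:inv} follows from the next two results.

\begin{lemma}\label{lem:double}
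If $\varphi$ is not quasi-analytic, then it satisfies $\mathrm H(m)$ for every $m>0$.
\end{lemma}

\begin{prop}\label{prop:boot}
Suppose $\varphi$ satisfies $\mathrm H(m)$, and let $0<\epsilon\le m/4$. Then there are a finite signed measure $\rho$ and a bump $\kappa$ of radius $\epsilon$ such that $\varphi*\rho=\kappa$ almost everywhere on $(-m/2,m/2)$.
\end{prop}

There are two obstacles in Proposition~\ref{prop:boot}. First, the function $\ell$ has no regularity, whereas the multiplier theorem needs a Lipschitz weight. Second, duality needs the exponent $\gamma=1$. We remove the first with a covering argument (Lemma~\ref{lem:maj}). For the second, we localize $v$ near the frequency at which a weighted version of $|\F v|$ is largest. The factor $\|v\|_\infty^{1-\gamma}$ can then be absorbed into the left side.

\subsection{Nonexistence of root-$n$ estimators}
A root-$n$ estimator yields a square integrable statistic $\psi$ whose mean function is a step. This does not by itself contradict quasi-analyticity, because $\psi$ may grow very quickly in the tails of $\varphi$, while Definition~\ref{def:qa} involves only finite measures. What we can extract from $\psi$ is \eqref{eq:H} with $\gamma=1/4$.

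\begin{prop}\label{prop:nec}
Let $\varphi$ be unimodal and almost everywhere positive, and let $\U$ be of type \ref{A1}. If $\liminf_n\sqrt n\,\inf_{\wt\lambda}\sup_\U\E|\wt\lambda-\lambda_1|<\infty$, then $\varphi$ satisfies $\mathrm H(m)$ for some $m>0$.
\end{prop}

Theorem~\ref{thm:main}(b) then follows from the implication (ii)$\Rightarrow$(i). The main use of unimodality is to control $\psi(\theta+Z)$ when $\theta$ lies in the gap, where the model puts no mass.

\subsection{Discussion of the condition}
Quasi-analyticity can usually be decided from the characteristic function.

\begin{prop}\label{prop:crit}
Let $\varphi$ be a probability density.
\begin{enumerate}[label=(\alph*)]
\item $\varphi$ is not quasi-analytic if
\begin{align}\label{eq:logint}
\int_\R\frac{\log(1/|\F\varphi(t)|)}{1+t^2}\,dt<\infty .
\end{align}
\item If $|\F\varphi|$ is nonincreasing on $[0,\infty)$ and \eqref{eq:logint} fails, then $\varphi$ is quasi-analytic.
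\item Let $\varphi$ be the density of $\sigma N$, where $N$ is standard normal and $\sigma>0$ is an independent random scale. Then $\varphi$ is unimodal, and it is not quasi-analytic if and only if
\[
\int_0^1\sqrt{\log\big(1/\pr(\sigma\le s)\big)}\,ds<\infty .
\]
\end{enumerate}
\end{prop}

\begin{ex}
The parametric rate holds for every kernel that vanishes on some interval, as one sees by taking $\rho=\delta_0$. This includes all compactly supported and all one-sided kernels. By Proposition~\ref{prop:crit}, it holds for a symmetric stable kernel exactly when the index is less than one. It also holds for a Gaussian kernel contaminated by any positive fraction of a centered Laplace density. \qed
\end{ex}

\begin{ex}
Let $\varphi(y)\propto\exp(-|y|^\beta)$ with $\beta>0$. If $\beta$ is an even integer, then every $\varphi*\rho$ is entire, so $\varphi$ is quasi-analytic. Otherwise $\F\varphi(t)\sim c|t|^{-1-\beta}$ with $c\ne0$ \citep{Polya}. The transform is positive for $\beta\le1$ and entire for $\beta>1$, so it has finitely many real zeros, each of finite order. Hence \eqref{eq:logint} holds. \qed
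\end{ex}

\subsection{Component densities}
For the full components we assume that the characteristic function varies moderately:
\begin{enumerate}[label=(B)]
\item\label{B} There is a Lipschitz $\Omega\in\LL$ with $|\F\varphi(t)|\le e^{\Omega(t-s)}|\F\varphi(s)|$ for all $s,t\in\R$.
\end{enumerate}
This holds whenever $|\F\varphi(t)|\asymp(1+|t|)^{-r}\exp(-c|t|^\beta)$ with $c\ge0$ and $0<\beta<1$. Examples are the Laplace and gamma kernels and the stable kernels of index less than one.

\begin{thm}\label{thm:comp}
Assume \ref{B} and let $\U$ be a separated class. Then $\max_k\|f_k-f_k'\|_*\le C\|P_\vartheta-P_{\vartheta'}\|_*$ for all $\vartheta,\vartheta'\in\U$. If also $\varphi\in L^2$, then
\[
\max_k\big(|\lambda_k-\lambda_k'|\vee\|f_k-f_k'\|_2\big)\le C\|p_\vartheta-p_{\vartheta'}\|_2 .
\]
\end{thm}

Thus $\wh\vartheta_n$ estimates each component law at the rate $n^{-1/2}$ in $\|\cdot\|_*$. Projecting any estimator of $p$ onto the model in $L^2$ gives estimators of the weights and component densities whose error is at most a constant multiple of its own.

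\section{Minimax exponents for analytic kernels}\label{sec:exp}

Several common kernels are analytic in a strip $\Sigma=\{z:|\im z|<a\}$, with $0<a<\infty$, and in no wider one. For these the rate does depend on the geometry of the supports. We use two assumptions.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $\varphi$ is positive, extends holomorphically to $\Sigma$, and $z\mapsto\int|\varphi(y-z)|^2/\varphi(y)\,dy$ is locally bounded on $\Sigma$.
\item\label{C2} $\inf_{t\in\R}e^{b|t|}|\F\varphi(t)|>0$ for every $b>a$.
\end{enumerate}
Both hold for Student's density with $r$ degrees of freedom, with $a=\sqrt r$, and for the standard logistic density, with $a=\pi$.

Let $\U$ be of type \ref{A1} and put $S=\bigcup_kS_k$. Let $\omega$ be the bounded continuous function on $\overline\Sigma$ that is harmonic in $\Sigma\setminus S$, zero on $S$, and one on $\partial\Sigma$. Equivalently, $\omega(z)$ is the probability that planar Brownian motion from $z$ leaves the strip before hitting $S$. Define
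\begin{align}\label{eq:alpha}
\alpha=\min_{1\le k<K}\;\max\{\omega(x):\ \max S_k\le x\le\min S_{k+1}\}\in(0,1).
\end{align}

\begin{thm}\label{thm:exp}
Let $\U$ be of type \ref{A1} and let $\epsilon>0$. There are $c,C>0$ such that the following hold for all $n$.
\begin{enumerate}[label=(\alph*)]
\item Under \ref{C2}, $\sup_\U\E\max_k|\wh\lambda_{n,k}-\lambda_k|\le Cn^{-\alpha/2+\epsilon}$. Under both \ref{C1} and \ref{C2}, the same bound holds for $\max_k\|\wh f_{n,k}-f_k\|_1$.
\item Under \ref{C1}, every estimator satisfies $\sup_\U\E\max_k|\wt\lambda_k-\lambda_k|\ge cn^{-\alpha/2-\epsilon}$.
\end{enumerate}
\end{thm}

For the upper bound, the data determine the Cauchy transform of $G$ accurately on $\partial\Sigma$. This accuracy propagates to a point $z$ with exponent $\omega(z)$. A component is recovered by integrating around its support, and the best contour crosses each gap where $\omega$ is largest. The lower bound applies the same principle to the derivative of the mean function of a statistic.

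\begin{ex}
Suppose that all gaps have length at least $g$. Enlarging $S$ to the complement of one interval of length $g$ can only decrease $\omega$. After centering this interval, $z\mapsto\tanh^2(\pi z/4a)$ maps the resulting domain onto the unit disc slit along $[r^2,1)$, where $r=\tanh(\pi g/8a)$. The harmonic measure of the circle at the origin of this slit disc is $\frac4\pi\arctan r$. Therefore
\begin{align}\label{eq:explicit}
\alpha\ge\frac4\pi\arctan\tanh\frac{\pi g}{8a},
\end{align}
whatever the number and lengths of the intervals. For the standard Cauchy kernel and $g=2$, the risk is $O(n^{-0.36})$. \qed
\end{ex}

\begin{remark}
If \ref{C2} holds for every $a>0$, then \eqref{eq:explicit} gives the rate $n^{-1/2+o(1)}$ for the weights. This can happen although $n^{-1/2}$ is unattainable: take $\log(1/\pr(\sigma\le s))=(s\log s)^{-2}$ for small $s$ in Proposition~\ref{prop:crit}(c), and use \eqref{eq:scale} below. If \ref{C1} holds for every $a$, as it does for the Gaussian, then no polynomial rate is possible, because $\alpha\to0$ as $a\to\infty$. This agrees with the lower bound of \citet{AT}. \qed
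\end{remark}

\section{Generalizations}\label{sec:gen}

\subsection{Mixed regression}
Let $X$ have a density on $[0,1]$ that is bounded away from zero, and suppose that
\[
p(y\,|\,x)=\sum_{k=1}^K\lambda_k\,(\varphi*G_k)(y-m_k(x)),
\]
where each $G_k$ has mean zero. The error laws may differ between components.

\begin{cor}\label{cor:reg}
Let $\varphi\in L^2$ be a kernel that is not quasi-analytic, and let the $m_k$ be H\"older continuous with exponent $\beta\in(0,1]$. Suppose that, at a given point $x_0$, the tuple $(\lambda_k,G_k(\cdot-m_k(x_0)))_k$ lies in a given separated class. Then the $\lambda_k$ and the $m_k(x_0)$ can be estimated with expected error at most $Cn^{-\beta/(2\beta+1)}$. The constant depends only on $\varphi$, the class, the H\"older constant and the lower bound on the design density.
\end{cor}

This is the usual pointwise rate for a single regression function. It holds at each point of separation, regardless of how the curves intersect elsewhere.

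\subsection{Multivariate supports of arbitrary shape}
Local inversion extends to product kernels, and the clusters may then be nonconvex or nested.

\begin{cor}\label{cor:multi}
Let $Z\in\R^d$ have independent coordinates whose densities are not quasi-analytic, and let $S_1,\dots,S_K\subset\R^d$ be disjoint compact sets. There are bounded functions $\psi_k$ such that $\E\psi_k(\theta+Z)=\one_{S_k}(\theta)$ for all $\theta\in\bigcup_jS_j$.
\end{cor}

For known sets, $\psi_k(Y)$ is thus an unbiased substitute for the unobserved indicator of cluster $k$. If $W$ is integrable and $(\theta,W)$ is independent of $Z$, then $\E[\psi_k(Y)W]=\E[\one_{S_k}(\theta)W]$. When $W$ is observed and has finite variance, its cluster means can be estimated by asymptotically normal ratios of sample averages.

\section{Discussion}\label{sec:disc}

For a unimodal kernel, quasi-analyticity is the only obstruction to estimating the weights of a separated mixture at the parametric rate. For the analytic kernels of Section~\ref{sec:exp}, its cost is measured exactly by a harmonic measure. Several questions remain. We have not characterized the kernels for which the full components, as opposed to their weights and moments, can be estimated without loss; Condition~\ref{B} is only sufficient. The converse half of the dichotomy is proved only for unimodal kernels, and the exact exponent only for known intervals. Finally, the constant in Theorem~\ref{thm:main}(a) comes from the multiplier theorem and is not explicit. Its dependence on the kernel and on the gaps determines the sample sizes at which the parametric rate becomes visible.

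\appendix

\section{Proofs}\label{app:proofs}

\subsection{A guide to the proofs}
The proof of Theorem~\ref{thm:main} follows the results that it uses. Proposition~\ref{prop:boot} relies on Lemma~\ref{lem:maj}, which is proved independently in Appendix~\ref{app:tech}. The proof of Theorem~\ref{thm:exp} does not depend on Section~\ref{sec:root}. We quote the following results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Poisson inequality} \citep[Chapter~III]{Koosis}. Let $f\not\equiv0$ be bounded and continuous on the closed upper half-plane and holomorphic inside. Then $\big|\log|f|\big|\in\LL$, and $\log|f(x+iy)|\le(\Pi_y*\log|f|)(x)$ for $y>0$. In particular, if $\nu\ne0$ is a finite complex measure on $[-m,m]$, then $\big|\log|\F\nu|\big|\in\LL$ and
\[
\log|\F\nu(x+iy)|\le m|y|+(\Pi_{|y|}*\log|\F\nu|)(x),\qquad y\ne0 .
\]
\item\label{F2} \emph{Multiplier theorem} \citep{BM,MNH}. If $\Omega\in\LL$ is Lipschitz and $\epsilon>0$, there is a nonzero $\kappa\in L^2$ supported in $[-\epsilon,\epsilon]$ with $|\F\kappa|\le e^{-\Omega}$ on $\R$.

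At the cost of a constant factor in this bound, $\kappa$ can be taken to be a bump of radius $\epsilon$. To see this, apply the theorem to $\Omega(t)+\Omega(-t)$ and $\epsilon/2$. Take primitives until the integral is nonzero; this preserves the support interval and divides out the zero of $\F\kappa$ at the origin. Then normalize, take the real part, and convolve with a bump of radius $\epsilon/2$.
\item\label{F3} \emph{Gap theorem} \citep{Levinson}. Let $F\in L^1(\R)$ satisfy $F(t)=O(e^{-\Theta(t)})$ as $t\to+\infty$, where $\Theta$ is nondecreasing and $\int_1^\infty\Theta(t)t^{-2}dt=\infty$. If $\F F$ vanishes on an interval, then $F=0$.
\item\label{F4} \emph{Le Cam's two-point bound.} If $n\chi^2(P,P')\le1/4$, then $P^{\otimes n}$ and $P'^{\otimes n}$ are at total variation distance at most $1/2$. If a real parameter differs by $\Delta$ between $P$ and $P'$, every estimator of it then has mean absolute error at least $\Delta/4$ under one of them.
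\end{enumerate}
We also use the fact that $\varphi*\nu=0$ implies $\nu=0$ for compactly supported $\nu$. Indeed, $\F\varphi\ne0$ near the origin and $\F\nu$ is entire.

\subsection{Proofs for Section~\ref{sec:model}}

\subsubsection{Proof of Lemma~\ref{lem:ident}}
Each point in the support of a weak limit is a limit of points in the supports. Hence \ref{A1} and \ref{A2} are closed conditions, and $\U$ is compact. Continuity follows from dominated convergence. The law $P_\vartheta$ determines $G$, and under \ref{A1} the measure $G$ clearly determines $\vartheta$. Under \ref{A2}, the gaps between components are longer than every gap within a component. They are therefore the $K-1$ longest bounded gaps of $\supp G$, and again $G$ determines $\vartheta$.

Under \ref{A1}, the midpoints of the gaps between the $S_k$ satisfy \eqref{eq:cells} with $\zeta$ equal to half the shortest gap. Under \ref{A2}, let $\mu_k$ be the mean of $G_k$ and put $x_k=(\mu_k+\mu_{k+1})/2$ for $1\le k<K$. With $b_k=\max\supp G_k$ we have
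\[
b_k-\mu_k\le\diam(\supp G_k)\le\mu_{k+1}-b_k-\xi ,
\]
so $b_k\le x_k-\xi/2$. Likewise $\min\supp G_{k+1}\ge x_k+\xi/2$. The same holds for $\vartheta'$ with its own midpoints. By uniform continuity of $P_\vartheta\mapsto\vartheta$, we can choose $\eta_0$ so that $|\mu_k-\mu_k'|\le\xi/4$ for all $k$. Then \eqref{eq:cells} holds with $\zeta=\xi/4$. \qed

\subsection{Proofs for Section~\ref{sec:root}}

\subsubsection{Proof of Lemma~\ref{lem:double}}
After translating $\rho$, there is a nonzero $h=\varphi*\rho\in L^1$ that vanishes on some interval $(-b,b)$. Write $h=h_-+h_+$, where $h_-$ is supported in $(-\infty,-b]$ and $h_+$ in $[b,\infty)$. Then
\[
\varphi*\big(\rho*(h_+-h_-)\big)=(h_++h_-)*(h_+-h_-)=h_+*h_+-h_-*h_- .
\]
The right side vanishes on $(-2b,2b)$. It is nonzero, because its two terms have disjoint supports and their Fourier transforms $(\F h_\pm)^2$ are not both zero. Also $\rho*(h_+-h_-)$ is integrable. Repeating this step, we may assume $b>m$.

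Suppose that $h_+\ne0$, and let $v\in C_c^\infty(-m,m)$. Then $h_+*v$ is supported in $(0,\infty)$ and $h_-*v$ in $(-\infty,0)$. Therefore
\[
|\F h_+(t+i)|\,|\F v(t+i)|=\Big|\int_0^\infty e^{itx-x}(h*v)(x)\,dx\Big|\le\|\rho\|\,\|\varphi*v\|_\infty .
\]
The function $\F h_+(\cdot+i)$ is nonzero, bounded and holomorphic on the closed upper half-plane. By \ref{F1}, $\ell(t)=\log^+(\|\rho\|/|\F h_+(t+i)|)$ belongs to $\LL$. This gives \eqref{eq:H} with $\gamma=1$ and $y_0=1$. If $h_+=0$, use $h_-$ and $y_0=-1$. \qed

\subsubsection{Proof of Proposition~\ref{prop:boot}}
Put $A=2/\gamma$ and $\eta=\epsilon/(4eA)$. By $\mathrm H(m)$ and Lemma~\ref{lem:maj}, there is an $\eta$-Lipschitz $\Omega\in\LL$ with $\Omega\ge1$ such that
\begin{align}\label{eq:H2}
|\F v(t)|\le e^{\Omega(t)}\|\varphi*v\|_\infty^\gamma\|v\|_\infty^{1-\gamma}\qquad\text{for all }v\in C_c^\infty(-m,m),\ t\in\R .
\end{align}
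By \ref{F2}, there is a bump $\kappa_1$ of radius $\epsilon/2$ with
\[
|\F\kappa_1(t)|\le C(1+t^2)^{-1}e^{-2A\Omega(t)} .
\]
Fix a nonzero $v\in C_c^\infty(-m/2,m/2)$. Let $N=\max_{t\in\R}|\F(\kappa_1*v)(t)|>0$, and let $t_0$ attain the maximum. We claim that
\begin{align}\label{eq:linear}
N\le C\|\varphi*v\|_\infty .
\end{align}
Here and below, $C$ does not depend on $v$ or $t_0$.

Let $L=\lceil A\Omega(t_0)\rceil$, so that $2\le L\le2A\Omega(t_0)$. Let $u(x)$ be $e^{-it_0x}$ times the $L$-fold convolution of the uniform density on $[-\epsilon/L,\epsilon/L]$. Then $u$ is supported in $[-\epsilon,\epsilon]$ and
\[
\F u(t)=\Big(\frac{\sin(\epsilon(t-t_0)/L)}{\epsilon(t-t_0)/L}\Big)^L .
\]
In particular $\F u(t_0)=1$, $|\F u|\le1$ and $\|\F u\|_1\le\pi L/\epsilon$. If $|t-t_0|\ge eL/\epsilon$, then $|\F u(t)|\le e^{-L}\le e^{-A\Omega(t_0)}$. Otherwise $\Omega(t)\ge\Omega(t_0)-\eta eL/\epsilon\ge\Omega(t_0)/2$. In both cases
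\[
|\F\kappa_1(t)\F u(t)|\le C(1+t^2)^{-1}e^{-A\Omega(t_0)} .
\]
Since $u*\kappa_1$ is supported in $[-2\epsilon,2\epsilon]$, Fourier inversion gives $\|u*\kappa_1\|_1\le Ce^{-A\Omega(t_0)}$. The function $\wt v=u*\kappa_1*v$ belongs to $C_c^\infty(-m,m)$ and satisfies $|\F\wt v(t_0)|=N$, as well as
\[
\|\varphi*\wt v\|_\infty\le Ce^{-A\Omega(t_0)}\|\varphi*v\|_\infty,\qquad
\|\wt v\|_\infty\le\frac{N\|\F u\|_1}{2\pi}\le CNe^{\Omega(t_0)} .
\]
Applying \eqref{eq:H2} to $\wt v$ at $t_0$ yields
\[
N\le Ce^{(2-A\gamma)\Omega(t_0)}\|\varphi*v\|_\infty^\gamma N^{1-\gamma}.
\]
As $A\gamma=2$, this proves \eqref{eq:linear}.

Let $\kappa=\kappa_0*\kappa_1$, where $\kappa_0$ is any bump of radius $\epsilon/2$. By \eqref{eq:linear},
\[
|(\kappa*v)(0)|\le\frac{N\|\F\kappa_0\|_1}{2\pi}\le C\|\varphi*v\|_\infty .
\]
Thus $\varphi*v\mapsto(\kappa*v)(0)$, for real $v\in C_c^\infty(-m/2,m/2)$, is a bounded linear functional on a subspace of $C_0(\R)$. The Hahn--Banach and Riesz theorems give a finite signed measure $\rho$ with $(\kappa*v)(0)=(\rho*\varphi*v)(0)$ for all such $v$. Hence $\varphi*\rho=\kappa$ almost everywhere on $(-m/2,m/2)$. \qed

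\subsubsection{Proof of Theorem~\ref{thm:inv}}
Lemma~\ref{lem:double} gives (i)$\Rightarrow$(ii). Together with Proposition~\ref{prop:boot} for $m=2R+4\epsilon$, it gives (i)$\Rightarrow$(iii). Under (iii), and under (ii) by Proposition~\ref{prop:boot}, some $\varphi*\rho$ equals a bump on an interval strictly larger than the support of that bump. This implies (i). \qed

\subsubsection{Proof of Proposition~\ref{prop:nec}}
By translating the data, we may assume that the mode of $\varphi$ is zero. Let $g_0$ be the average of the uniform densities on $S_1,\dots,S_K$. The density $p_0=\varphi*g_0$ is continuous and positive. Let $I=[b_1,b_2]$ be the convex hull of $S_1\cup S_2$.

\emph{Step 1: Domination across the gap.} For $y>b_2$, the function $\theta\mapsto\varphi(y-\theta)$ is nondecreasing on $I$, so its average over $I$ is at most its average over $S_2$. For $y<b_1$ the same holds with $S_1$. On $I$ we have $\varphi*\one_I\le1$ and $p_0\ge c$. Hence
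\begin{align}\label{eq:dom}
\varphi*\one_I\le Cp_0\qquad\text{on }\R .
\end{align}

\emph{Step 2: An unbiased statistic.} Let $u\ne0$ be real, bounded and supported in $S_1\cup S_2$, with $\int u=0$. Put $T(u)=(\int(\varphi*u)^2/p_0)^{1/2}\in(0,\infty)$. Since $w<1/K$, the mixing density $g_0+u/(2T(u)\sqrt n)$ defines a member of $\U$ for all large $n$. The corresponding law has $\chi^2$-divergence $1/(4n)$ from $p_0$. By \ref{F4}, the minimax risk is at least $|\int_{S_1}u|/(8T(u)\sqrt n)$ for all large $n$. The hypothesis therefore gives
\[
\Big|\int_{S_1}u\Big|\le C\,T(u),
\]
with $C$ independent of $u$. By the Riesz theorem there is $\psi\in L^2(p_0)$ with $\int_{S_1}u=\int\psi\,(\varphi*u)$ for all such $u$.

By \eqref{eq:dom}, the function $h(\theta)=\int\psi(y)\varphi(y-\theta)\,dy$ is defined almost everywhere on $I$ and is integrable there. By Fubini's theorem, $h-\one_{S_1}$ is almost everywhere constant on $S_1\cup S_2$. Subtracting this constant from $\psi$, we obtain $h=1$ on $S_1$ and $h=0$ on $S_2$. For every bounded complex $u$ supported in $I$, the Cauchy--Schwarz inequality and \eqref{eq:dom} give
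\begin{align}\label{eq:cs}
\Big|\int hu\Big|\le C\Big(\int\frac{|\varphi*u|^2}{p_0}\Big)^{1/2}\le C\|u\|_\infty^{1/2}\|\varphi*u\|_1^{1/2}.
\end{align}

\emph{Step 3: From $L^1$ to $L^\infty$.} Let $m$ be a quarter of the smaller of the lengths of $S_1$ and $S_2$. Take a nonzero $v\in C_c^\infty(-m,m)$ and put $u=v-v(\cdot-m)$. Unimodality gives $\varphi(y)\le1/|y|$ and, for $R\ge2m$,
\[
\int_{|y|>R}|\varphi(y)-\varphi(y-m)|\,dy=\int_{R-m}^R\varphi+\int_{-R-m}^{-R}\varphi\le\frac{3m}R .
\]
Since $\varphi*u=(\varphi-\varphi(\cdot-m))*v$, splitting the line at $|y|=R+m$ gives
\[
\|\varphi*u\|_1\le4(R+m)\|\varphi*v\|_\infty+6m^2R^{-1}\|v\|_\infty .
\]
The choice $R=2m(\|v\|_\infty/\|\varphi*v\|_\infty)^{1/2}\ge2m$ yields
\begin{align}\label{eq:l1}
\|\varphi*u\|_1\le C\|v\|_\infty^{1/2}\|\varphi*v\|_\infty^{1/2}.
\end{align}

\emph{Step 4: Conclusion.} Extend $h$ by one to the left of $I$ and by zero to the right, and let $D=h-h(\cdot+m)$. Then $D$ is integrable, is supported in $[b_1+3m,b_2-4m]$, and has $\int D=m$. The function
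\[
V(x)=\int D(\theta)v(\theta-x)\,d\theta=\int h(\theta)u(\theta-x)\,d\theta
\]
is supported in $[b_1+2m,b_2-3m]$. For $x$ in this interval, $u(\cdot-x)$ is supported in $I$. So \eqref{eq:cs} and \eqref{eq:l1} give
\[
|\F D(-t)\F v(t)|=|\F V(-t)|\le C\|V\|_\infty\le C\|\varphi*v\|_\infty^{1/4}\|v\|_\infty^{3/4}.
\]
By \ref{F1}, $\ell(t)=\log^+(C/|\F D(-t)|)$ belongs to $\LL$. This is \eqref{eq:H} with $\gamma=1/4$ and $y_0=0$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}
(a) Since $d_J$ is bounded on $\U\times\U$, we may assume that $\|P_\vartheta-P_{\vartheta'}\|_*\le\eta_0$, so that \eqref{eq:cells} holds. Take $\rho$ and $\kappa$ from Theorem~\ref{thm:inv}(iii) with $R=2M+\zeta+1$ and $\epsilon=\zeta/2$. They do not depend on $\vartheta$ or $\vartheta'$.

Fix $k$ and $0\le j\le J$. The map $q\mapsto\int q(\cdot+x)\kappa(x)dx$ preserves the degree and leading coefficient of a polynomial. Hence there is a polynomial $q_j$ whose image is $\theta^j$. Let $\chi$ be the continuous function that is zero outside $[x_{k-1},x_k]$, one on $[x_{k-1}+\zeta/2,x_k-\zeta/2]$, and linear on the two remaining intervals. Put
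\[
g=\chi q_j,\qquad\psi(y)=\int g(y+x)\,d\rho(x).
\]
For $|\theta|\le M$ the function $g(\theta+\cdot)$ is supported in $(-R,R)$, so
\[
\E\psi(\theta+Z)=\int g(\theta+x)(\varphi*\rho)(x)\,dx=\int g(\theta+x)\kappa(x)\,dx .
\]
This equals $\theta^j$ on the $k$th interval in \eqref{eq:cells} and zero on the others. Also $|\F\psi|\le\|\rho\|\,|\F g|$. By the Parseval and Cauchy--Schwarz inequalities,
\[
\Big|\int\theta^j\,d(\lambda_kG_k-\lambda_k'G_k')\Big|=\Big|\int\psi\,d(P_\vartheta-P_{\vartheta'})\Big|\le\|\rho\|\,(\|g\|_2+\|g'\|_2)\,\|P_\vartheta-P_{\vartheta'}\|_* .
\]
The norms of $g$ and $g'$ are bounded uniformly in the points $x_k$. The case $j=0$ bounds $|\lambda_k-\lambda_k'|$. The other cases then give \eqref{eq:lip}, because $\lambda_k\ge w$ and the moments are bounded. The risk bound follows from \eqref{eq:fit}.

(b) It suffices to treat a class of type \ref{A1}. A quasi-analytic density does not vanish on a half-line, so a unimodal one is almost everywhere positive. If the conclusion failed, Proposition~\ref{prop:nec} would give $\mathrm H(m)$ for some $m$, contradicting Theorem~\ref{thm:inv}. \qed

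\subsubsection{Proof of Proposition~\ref{prop:crit}}
(a) Let $\ell_0=\log(1/|\F\varphi|)\in\LL$ and let $v\in C_c^\infty(-m,m)$ be nonzero. By \ref{F1} and Jensen's inequality,
\[
\log|\F v(t+i)|\le m+(\Pi_1*\ell_0)(t)+\tfrac12\log\big(\Pi_1*|\F(\varphi*v)|^2\big)(t).
\]
By Plancherel's theorem, the argument of the last logarithm is at most $2\|\varphi*v\|_2^2\le4m\|\varphi*v\|_\infty\|v\|_\infty$. Since $\Pi_1*\Pi_1=\Pi_2$, we have $\Pi_1*\ell_0\in\LL$. So $\mathrm H(m)$ holds with $\gamma=1/2$, and Theorem~\ref{thm:inv} applies.

(b) Suppose $h=\varphi*\rho$ vanishes on an interval. For a sufficiently narrow bump $\kappa$, so does $\kappa*h$. The function $F=\F(\kappa*h)$ is integrable and satisfies $|F|\le C|\F\varphi|$. Apply \ref{F3} with $\Theta=\log(1/|\F\varphi|)$, or with $\Theta(t)=t$ if $\F\varphi$ is eventually zero. It gives $F=0$. Since $\F\kappa$ has isolated zeros, $h=0$.

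(c) The density is symmetric and unimodal, and $\F\varphi(t)=\E e^{-\sigma^2t^2/2}$ is positive and decreasing on $[0,\infty)$. By (a) and (b), it suffices to decide when \eqref{eq:logint} holds. Let $\Lambda(s)=\log(1/\pr(\sigma\le s))$ and $s(t)=\inf\{s>0:\Lambda(s)\le s^2t^2\}$. For every $s>0$,
\[
e^{-\Lambda(s)-s^2t^2/2}\le\F\varphi(t)\le e^{-\Lambda(s)}+e^{-s^2t^2/2}.
\]
Letting $s\downarrow s(t)$ on the left and $s\uparrow s(t)$ on the right gives
\begin{align}\label{eq:scale}
e^{-3s(t)^2t^2/2}\le\F\varphi(t)\le2e^{-s(t)^2t^2/2}.
\end{align}
So \eqref{eq:logint} holds exactly when $\int_1^\infty s(t)^2dt$ is finite. By Fubini's theorem this integral equals $2\int_0^\infty(\sqrt{\Lambda(s)}-s)_+\,ds$. As $\Lambda$ is nonincreasing, it is finite exactly when $\int_0^1\sqrt\Lambda<\infty$. \qed

\subsubsection{Proof of Theorem~\ref{thm:comp}}
Taking $t=0$ in \ref{B} shows that \eqref{eq:logint} holds, so \eqref{eq:lip} applies. Note also that $\|\cdot\|_*\le\sqrt{2\pi}\|\cdot\|_2$. The left sides of both claims are bounded, so we may assume \eqref{eq:cells}. By \ref{F2}, choose a bump $\kappa$ of radius $\zeta$ with $|\F\kappa(t)|\le C(1+t^2)^{-2}e^{-\Omega(t)}$. Put $\chi=\kappa*\one_{[x_{k-1},x_k]}$ and $\nu=G-G'$. Then $|\F\chi|\le C|\F\kappa|$, and $\nu_k:=\lambda_kG_k-\lambda_k'G_k'$ equals $\chi\nu$. Hence $\F\nu_k=(2\pi)^{-1}\F\chi*\F\nu$.

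Let $W(t)$ be either $|\F\varphi(t)|$ or $|\F\varphi(t)|(1+t^2)^{-1/2}$. By \ref{B},
\[
W(t)\le\sqrt2\,e^{\Omega(t-s)}\big(1+(t-s)^2\big)^{1/2}W(s).
\]
Therefore $W|\F\nu_k|$ is bounded by the convolution of $W|\F\nu|$ with the integrable function $C(1+t^2)^{-3/2}$. Young's inequality gives $\|\varphi*\nu_k\|_*\le C\|\varphi*\nu\|_*$ and, if $\varphi\in L^2$, $\|\varphi*\nu_k\|_2\le C\|\varphi*\nu\|_2$. Both claims now follow from \eqref{eq:lip} and the identity $\lambda_k(f_k-f_k')=\varphi*\nu_k-(\lambda_k-\lambda_k')f_k'$. \qed

\subsection{Proofs for Section~\ref{sec:exp}}

\subsubsection{Proof of Theorem~\ref{thm:exp}(a)}
We may assume $\epsilon<\alpha$. Let $\nu=G-G'\ne0$ for two members of $\U$, let $\delta=\|\varphi*\nu\|_*$, and suppose that $\delta\le1$. The Cauchy transform $\Phi(z)=\int(z-\theta)^{-1}d\nu(\theta)$ is holomorphic off $S$ and satisfies $|\Phi(z)|\le2/\dist(z,S)$. For $\im z=a$ we have $(z-\theta)^{-1}=-i\int_0^\infty e^{it(z-\theta)}dt$. Since $\nu$ is real and $|\F\nu|\le2$ on $\R$,
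\[
|\Phi(z)|\le\int_0^\infty e^{-at}|\F\nu(t)|\,dt\le2\int_0^\infty e^{-at}|\F\varphi(t)|^{\epsilon-1}|\F(\varphi*\nu)(t)|^{1-\epsilon}dt\le C\delta^{1-\epsilon}.
\]
The last step is H\"older's inequality, using that $e^{-at}|\F\varphi(t)|^{\epsilon-1}$ decays exponentially by \ref{C2}. By conjugation, the same bound holds for $\im z=-a$.

The set $\{\omega\ge\epsilon\}$ is at a positive distance from $S$. On the open set $\Sigma\cap\{\omega>\epsilon\}$, the function $\log|\Phi|-(\omega-\epsilon)\log\delta$ is subharmonic. It is at most a constant on the boundary, where $\omega\in\{\epsilon,1\}$, and it tends to $-\infty$ at infinity. By the maximum principle,
\[
|\Phi(z)|\le C\delta^{\omega(z)-\epsilon}\qquad\text{whenever }\omega(z)>\epsilon .
\]
By \eqref{eq:alpha} and Lemma~\ref{lem:omega}, there is a rectangular contour $\Gamma_k\subset\Sigma$ that surrounds $S_k$ and no other interval, and on which $\omega\ge\alpha$. Its vertical sides pass through maximizers of $\omega$ in the adjacent gaps, or far from $S$ on a side with no adjacent interval. Its horizontal sides are close to $\partial\Sigma$. For $g$ holomorphic in $\Sigma$, Cauchy's formula gives
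\[
\Big|\int_{S_k}g\,d\nu\Big|=\frac1{2\pi}\Big|\oint_{\Gamma_k}g(z)\Phi(z)\,dz\Big|\le C\delta^{\alpha-\epsilon}\oint_{\Gamma_k}|g(z)|\,|dz| .
\]
Taking $g=1$ yields $|\lambda_k-\lambda_k'|\le C\delta^{\alpha-\epsilon}$. Under \ref{C1}, the integral $\int|\varphi(y-z)|dy$ is bounded on $\Gamma_k$ by the Cauchy--Schwarz inequality. Taking $g(z)=\varphi(y-z)$ and integrating over $y$ yields $\|\lambda_kf_k-\lambda_k'f_k'\|_1\le C\delta^{\alpha-\epsilon}$, and hence $\|f_k-f_k'\|_1\le C\delta^{\alpha-\epsilon}$. These bounds are trivial for $\delta>1$. The result follows from \eqref{eq:fit} and Jensen's inequality. \qed

\subsubsection{Proof of Theorem~\ref{thm:exp}(b)}
Let $k$ attain the minimum in \eqref{eq:alpha}, and let $\chi\in C(S)$ be the indicator of $S_1\cup\dots\cup S_k$. Choose $\theta_j\in S_j$, and put $G^0=K^{-1}\sum_j\delta_{\theta_j}$, $p_0=\varphi*G^0$ and $\delta=(8n)^{-1/2}$. For real $\psi\in L^2(p_0)$ let $h_\psi(z)=\int\psi(y)\varphi(y-z)\,dy$. Since $p_0\ge\varphi(\cdot-\theta_1)/K$, Condition~\ref{C1} shows that $|h_\psi|\le C\|\psi\|_{L^2(p_0)}$ on each compact subset of $\Sigma$. By Morera's theorem, $h_\psi$ is holomorphic. Define a seminorm on the real space $C(S)$ by
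\[
q(g)=\inf\Big\{\max_S|g-b-h_\psi|+\delta\|\psi\|_{L^2(p_0)}:\ b\in\R,\ \psi\in L^2(p_0)\Big\}.
\]

\emph{Step 1: $q(\chi)\ge c\delta^{\alpha+\epsilon}$.} Let $\tau>0$ be the value of the expression in braces for $g=\chi$ and some $(b,\psi)$. We may assume that $\tau\le1/4$. Put $h=b+h_\psi$. By Lemma~\ref{lem:omega}, there is a closed rectangle $Q\subset\Sigma$ that contains $S$ in its interior and has $\omega\ge1-\epsilon$ on $\partial Q$. Cauchy's estimates give $|h'|\le C\tau/\delta$ on $Q$.

Let $\chi_j$ be the value of $\chi$ on $S_j$. Then $|h-\chi_j|\le\tau$ on $S_j$, and so $|h-\chi_j|\le C\tau/\delta$ on $Q$. By the maximum principle, $|h-\chi_j|\le C\tau\delta^{-\omega_j}$ on $Q$, where $\omega_j$ is the harmonic measure of $\partial Q$ in $Q\setminus S_j$. We have $\omega_j\le\epsilon$ on a fixed neighborhood of $S_j$, so Cauchy's estimates give $|h'|\le C\tau\delta^{-\epsilon}$ on $S$. Thus
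\[
\log|h'|\le\log(C\tau)+(\omega+\epsilon)\log(1/\delta)
\]
holds on $S\cup\partial Q$, and by the maximum principle on all of $Q$. In the gap between $S_k$ and $S_{k+1}$ we have $\omega\le\alpha$, and $h$ changes by at least $1-2\tau\ge1/2$. Hence $1/2\le C\tau\delta^{-\alpha-\epsilon}$, as required.

\emph{Step 2: Two hypotheses.} By the Hahn--Banach theorem there is a signed measure $\nu$ on $S$ with $\int\chi\,d\nu=q(\chi)$ and $|\int g\,d\nu|\le q(g)$ for all $g\in C(S)$. The definition of $q$ gives
\[
\|\nu\|\le1,\qquad\nu(S)=0,\qquad\int(\varphi*\nu)^2/p_0\le\delta^2 .
\]
Let $\nu_\pm$ be the positive and negative parts of $\nu$, let $s=1-Kw$, and put $G^\pm=(1-s\|\nu\|/2)G^0+s\nu_\pm$. Both are probability measures that give mass at least $w$ to each $S_j$, and $\varphi*G^\pm\ge p_0/2$. Hence $n\chi^2(\varphi*G^+,\varphi*G^-)\le2n\delta^2=1/4$. The values of $\lambda_1+\dots+\lambda_k$ under $G^+$ and $G^-$ differ by $sq(\chi)$. By \ref{F4}, the maximal risk of any estimator of the weights is at least $sq(\chi)/(4K)$. Step~1 completes the proof. \qed

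\subsection{Proofs for Section~\ref{sec:gen}}

\subsubsection{Proof of Corollary~\ref{cor:reg}}
Let $P_x$ be the conditional law of $Y$ given $X=x$. Since $|e^{itb}-1|\le|tb|$,
\[
\|P_x-P_{x_0}\|_*\le\|\F\varphi\|_2\max_k|m_k(x)-m_k(x_0)|\le C|x-x_0|^\beta .
\]
Apply \eqref{eq:est} to the empirical measure $\pr_N$ of the responses at the $N=\lceil n^{2\beta/(2\beta+1)}\rceil$ design points nearest to $x_0$. Let $r_N$ be the largest of their distances from $x_0$. Given the design, these responses are independent, so
\[
\E\|\pr_N-P_{x_0}\|_*\le\sqrt{\pi/N}+C\,\E r_N^\beta .
\]
If $F$ is the distribution function of $|X-x_0|$, then $cr_N\le F(r_N)$ and $\E F(r_N)=N/(n+1)$. Hence $\E r_N^\beta\le C(N/n)^\beta$. The means of the latent components at $x_0$ are the $m_k(x_0)$, so the result follows from \eqref{eq:lip} with $J=1$. \qed

\subsubsection{Proof of Corollary~\ref{cor:multi}}
Let the sets lie in $[-M,M]^d$, with mutual distances larger than $2\epsilon$ in the maximum norm. Apply Theorem~\ref{thm:inv}(iii) to each coordinate with $R=2M+2\epsilon$, and let $\rho$ and $\kappa$ be the tensor products of the resulting measures and bumps. Let $O_k$ be the open $\epsilon$-neighborhood of $S_k$ in the maximum norm, and put $\psi_k(y)=\rho(O_k-y)$. Then $|\psi_k|\le\|\rho\|$. For $\theta\in\bigcup_jS_j$ we have $O_k-\theta\subset(-R,R)^d$, and so $\E\psi_k(\theta+Z)=\int_{O_k-\theta}\kappa=\one_{S_k}(\theta)$. \qed

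\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:maj}
Let $\ell\in\LL$, $m,\eta>0$ and $|y_0|\le1$. There is an $\eta$-Lipschitz $\Omega\in\LL$ with $\Omega\ge1$ and the following property. If $\nu$ is a finite complex measure on $[-m,m]$, $B>0$, and $|\F\nu(t+iy_0)|\le Be^{\ell(t)}$ for almost all $t\in\R$, then $|\F\nu(t)|\le Be^{\Omega(t)}$ for all $t\in\R$.
\end{lemma}

\begin{proof}
We may take $B=1$. For $j\in\mathbb Z$, let $r_j$ be the smallest $r\ge1$ such that
\begin{align}\label{eq:rj}
\int\frac{\ell(t)}{(t-j)^2+r^2}\,dt\le1 .
\end{align}
For fixed $c>0$ and $r=c|j|$, this integral tends to zero as $|j|\to\infty$ by dominated convergence. Hence $r_j=o(|j|)$.

\emph{Step 1: A pointwise bound.} The function $f(z)=\F\nu(z+iy_0)$ is the transform of a measure on $[-m,m]$. By \ref{F1}, $\log|f(x+iy)|\le m|y|+(\Pi_{|y|}*\ell)(x)$. Let $t\in[j,j+1]$ and $r=r_j$. The disc of radius $r$ about $t-iy_0$ lies in the square $|x-j|\le2r$, $|y|\le2r$. We have $\Pi_r\ge1/(5\pi r)$ on $[-2r,2r]$, and $\Pi_r*\Pi_{|y|}=\Pi_{r+|y|}\le3\Pi_r$ for $0<|y|\le2r$. So
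\[
\int_{j-2r}^{j+2r}(\Pi_{|y|}*\ell)(x)\,dx\le15\pi r\,(\Pi_r*\ell)(j)\le15r^2 .
\]
The sub-mean-value inequality on the disc now gives $\log|\F\nu(t)|\le2mr+60r/\pi\le Ar_j$, where $A=2m+20$. Put $\eta_1=\min(\eta/A,1)$ and
\[
\Omega(t)=A\Big(1+\sup_{j\in\mathbb Z}\big(r_j-\eta_1|t-j|\big)\Big).
\]
This function is finite and $\eta$-Lipschitz, and it is at least $Ar_j\ge1$ on $[j,j+1]$. It remains to show that $\Omega\in\LL$.

\emph{Step 2: Dyadic blocks.} For integers $q\ge0$ let $J_q=\{j:2^q\le|j|<2^{q+1},\ r_j>1\}$, and put
\[
T_q(t)=\max_{j\in J_q}\big(r_j-\eta_1|t-j|\big)_+,\qquad\ell_q(t)=\ell(t)\one\{2^{q-1}\le|t|\le2^{q+2}\},
\]
with $T_q=0$ if $J_q$ is empty. Then $\Omega\le A(1+r_0+\sum_qT_q)$. Each $T_q$ is bounded, and for large $q$ it vanishes on $|t|<2^{q-1}$. Also $\sum_q4^{-q}\int\ell_q<\infty$. It therefore suffices to prove that
\begin{align}\label{eq:tent}
\int T_q\le C\int\ell_q\qquad\text{for all large }q.
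\end{align}
For $j\in J_q$, equality holds in \eqref{eq:rj} at $r=r_j$. If $|t|\notin[2^{q-1},2^{q+2}]$, then $|t-j|\ge\max(|t|,2^q)/2$. The contribution of these $t$ to \eqref{eq:rj} thus tends to zero as $q\to\infty$, uniformly in $j\in J_q$. For large $q$ we obtain
\begin{align}\label{eq:mass}
r_j^2\le2\int b_j\ell_q\quad(j\in J_q),\qquad\text{where }b_j(t)=\frac{r_j^2}{(t-j)^2+r_j^2}.
\end{align}

\emph{Step 3: Selection.} Run through $J_q$ in order of nonincreasing $r_j$. Keep $j$ if the sum of $b_k(j)$ over the previously kept $k$ is at most $1/2$. Let $\mathcal K$ be the set of kept indices. Since $b_j(j)=1$, every $j\in J_q$, kept or not, satisfies
\[
\sum_{k\in\mathcal K:\ r_k\ge r_j}b_k(j)>\tfrac12 .
\]
Suppose that $T_q(t)>s>0$. Then some $j\in J_q$ has $r_j>s$ and $|t-j|\le r_j/\eta_1$. For $r_k\ge r_j$, the triangle inequality gives $b_k(t)\ge(\eta_1/2)^2b_k(j)$. Hence $\sum_{k\in\mathcal K:\,r_k>s}b_k(t)\ge\eta_1^2/8$. Since $\int b_k=\pi r_k$, Markov's inequality shows that $\{T_q>s\}$ has Lebesgue measure at most $8\pi\eta_1^{-2}\sum_{k\in\mathcal K:\,r_k>s}r_k$. Integrating over $s$ and using \eqref{eq:mass},
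\[
\int T_q\le8\pi\eta_1^{-2}\sum_{k\in\mathcal K}r_k^2\le16\pi\eta_1^{-2}\int\ell_q\sum_{k\in\mathcal K}b_k .
\]

\emph{Step 4: Bounded overlap.} We show that $\sum_{k\in\mathcal K}b_k\le10$, which proves \eqref{eq:tent}. If $k$ was kept before $k'$, then $b_k(k')\le1/2$, so $|k-k'|\ge r_k\ge r_{k'}$. The intervals $I_k=(k-r_k/2,k+r_k/2)$, $k\in\mathcal K$, are therefore disjoint. Fix $t$, let $d_k=((t-k)^2+r_k^2)^{1/2}$, and let $j\in\mathcal K$ minimize $d_j$.

If $k$ was kept before $j$, then $((j-k)^2+r_k^2)^{1/2}\le d_k+d_j\le2d_k$, so $b_k(t)\le4b_k(j)$. These terms sum to at most $2$. Every other $k\in\mathcal K$, including $j$, has $r_k\le r_j\le d_k$. For $x\in I_k$ we have $(x-t)^2\le\frac54d_k^2$, and so $(x-t)^2+r_j^2\le\frac94d_k^2$. Thus
\[
b_k(t)\le\frac{r_jr_k}{d_k^2}\le\frac94\int_{I_k}\frac{r_j}{(x-t)^2+r_j^2}\,dx .
\]
These terms sum to at most $9\pi/4$, and $2+9\pi/4<10$.
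\end{proof}

\begin{lemma}\label{lem:omega}
The function $\omega$ of Section~\ref{sec:exp} satisfies $\omega(x+iy)\to1$ as $|x|\to\infty$, uniformly in $y$. Moreover $\omega(x+iy)\ge\omega(x)$ for all $x+iy\in\Sigma$.
\end{lemma}

\begin{proof}
For large $C$, each of the two functions $Ce^{\pm\pi x/2a}\cos(\pi y/2a)$ is harmonic and nonnegative in $\Sigma$ and at least one on $S$. By the maximum principle for functions bounded above, each dominates $1-\omega$. This proves the first claim.

For the second, we may assume $0<y<a$ by symmetry. The function $\omega$ is harmonic off $S$ and attains its minimum on $S$, so it is subharmonic in $\Sigma$. Hence $z\mapsto\omega(z)-\omega(\bar z+iy)$ is bounded and superharmonic on the strip $y/2<\im z<a$. It is zero on the lower edge and nonnegative on the upper edge, so it is nonnegative throughout. Evaluating it at $z=x+iy$ gives the claim.
\end{proof}

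\end{document}
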